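# A Convexified Partial Augmented Lagrangian Method and the Limits of Approximation for Quadratic Programs with Strongly Monotone Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how closely an efficient method can approach the global optimum of a quadratic program with linear complementarity constraints. We assume that the second-level matrix is positive definite, that the other constraints involve only first-level variables, and that some multipliers for the complementarity products make the Lagrangian strictly convex. We modify the partial augmented Lagrangian method by confining its multipliers to the set where the Lagrangian is convex. In the limit it yields a lower bound and a feasible point, the latter by Gaussian rounding when the first-level set is affine. We show that, for any single problem, every gap strictly between the two resulting values is NP-hard to resolve on certain enlargements of the problem, called lifts, whose matrices have the same spectra. Consequently, unless P = NP, on every class closed under lifts the method matches every additive or multiplicative guarantee of a polynomial-time algorithm. This covers classes defined by bounds on condition numbers and norms, with unrestricted dimensions and arbitrary affine or polyhedral first-level sets. For one normalized class, the best additive error is $1/(32-4\pi)$ in the affine case and $1/8$ in the polyhedral case.

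**Key words:** approximation guarantee, duality gap, global optimization, mathematical programs with complementarity constraints, partial augmented Lagrangian method

## 1. Introduction

We study the quadratic program with complementarity constraints (QPCC)

$$\begin{array}{ll}\min & f(z)=\tfrac12 z^TPz+c^Tz+c_0,\qquad z=(x,y)\in\mathbb R^n\times\mathbb R^p,\\ \text{s.t.} & x\in X,\quad y\geqslant0,\quad w(z):=Nx+My+q\geqslant0,\\ & h_i(z):=y_iw_i(z)=0,\quad i=1,\dots,p,\end{array}$$

where $P$ is symmetric and $X$ is a nonempty polyhedron. Put $C_i=\nabla^2h_i$ and $P(\lambda)=P+\sum_i\lambda_iC_i$. Two assumptions are in force throughout:

**(A1)** There is $\alpha>0$ such that $y^TMy\geqslant\alpha\|y\|^2$ for all $y$.

**(A2)** $P(\lambda^\circ)$ is positive definite for some $\lambda^\circ\in\mathbb R^p$.

The matrix $M$ need not be symmetric. Assumption (A2) holds if $f$ is strictly convex, and it also admits nonconvex objectives.

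Huang, Yang and Teo [14] proposed an augmented Lagrangian that absorbs only the products $h_i$, and gave conditions under which its limit points are strongly stationary. The stationarity theory has since been developed much further (see, e.g., [2, 15, 19]). The experiments in [14], however, judge a method by the objective value it reaches on quadratic problems with prescribed condition numbers. By this measure the multiplier method did worse than the penalty method of [13]. Stationarity does not settle such comparisons. In [5], for instance, runs from different starting points on the same quadratic problem ended on average at more than five different values. One would like to know which method has the best guarantee on the objective value, and whether individual multipliers help to obtain it.

Less is known about this global question. Bilevel programs are hard in general [6, 12]. Semidefinite and conic relaxations of QPCC are studied in [3, 7], a sufficient condition for global optimality in obstacle control is given in [1], and two-sided bounds for strongly monotone lower levels appear in [16]. These works do not identify the best guarantee attainable in polynomial time.

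In this paper, we identify it for many classes at once. We restrict the multipliers of [14] to the set where the Lagrangian is convex, and we add a rounding step. Theorem 3.2 shows that whatever gap this method leaves on one problem is an NP-hard gap on the lifts of that problem, defined below. Thus every example of a duality gap, however small its dimension, gives an inapproximability theorem. Theorem 4.1 deduces that, unless P = NP, no polynomial-time algorithm has a better worst-case guarantee on any class closed under lifts. This applies both to feasible points and to lower bounds. Theorem 4.2 evaluates the best guarantee for one class, on which a single convexifying penalty parameter gives a strictly weaker bound.

Several ingredients come from earlier work. The relaxation is Shor's [23], the multiplier iteration is a proximal point method in the sense of Rockafellar [22], and Gaussian rounding goes back to [10, 18]. The model for our main result is Raghavendra's theorem [20] (see also [21]). It converts semidefinite gaps into hardness for constraint satisfaction problems, assuming the Unique Games Conjecture. We need only P ≠ NP, because we use the subspace form of Label Cover developed for norm problems in [8, 11] (see also [4]). Lemma 3.3 is in the spirit of the invariance principle [17]. The new step is to impose each complementarity condition in its own rotated basis. This turns a solution of the relaxation into an exact equilibrium without changing any spectrum. We then show that tensor powers of the rotations have almost no effect on the response to a diffuse first-level decision.

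By (A1), each $x\in\mathbb R^n$ determines a unique solution $y(x)$ of the complementarity problem, and $y(\cdot)$ is Lipschitz [9]. Define

$$\phi(x)=f(x,y(x)),\qquad v=\inf_{x\in X}\phi(x),\qquad Z=\{z:x\in X,\ y\geqslant0,\ w(z)\geqslant0\}.$$

Let $S$ be the linear subspace parallel to $(\operatorname{aff}X)\times\mathbb R^p$. For a symmetric matrix $\Sigma$ of order $n+p$, let $\Sigma_{xx}$ be its leading block of order $n$, and put $s(z,\Sigma)=f(z)+\frac12\langle P,\Sigma\rangle$.

DEFINITION 1.1. We call $(z,\Sigma)$ a *moment pair* if $z\in Z$, $\Sigma$ is positive semidefinite with range in $S$, and

$$h_i(z)+\tfrac12\langle C_i,\Sigma\rangle=0,\qquad i=1,\dots,p.\tag{1}$$

Its *rounding value* is $\rho(z,\Sigma)=\inf_{t\geqslant0}\mathbb E\,\phi(x+tG)$, where $G$ is a centered Gaussian vector with covariance $\Sigma_{xx}$.

Minimizing $s$ over moment pairs is Shor's relaxation, a semidefinite program in $(z,\Sigma+zz^T)$. Note that $\rho(z,\Sigma)\leqslant\phi(x)$.

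We next replace every scalar variable by a vector in $\mathbb R^k$. Thus $\mathbf z=(\mathbf x,\mathbf y)$ denotes an $(n+p)\times k$ matrix. We give such matrices the Frobenius norm and treat their rows $\mathbf z_j$ as vectors.

DEFINITION 1.2. A *frame* consists of a unit vector $\mathbf e\in\mathbb R^k$ and orthogonal matrices $U_1,\dots,U_p$ of order $k$ with $U_i\mathbf e\geqslant0$. A pair $(\mathbf y,\mathbf w)$ is *complementary* if

$$U_i\mathbf y_i\geqslant0,\qquad U_i\mathbf w_i\geqslant0,\qquad\langle\mathbf y_i,\mathbf w_i\rangle=0,\qquad i=1,\dots,p.$$

Put

$$F(\mathbf z)=\tfrac12\langle P,\mathbf z\mathbf z^T\rangle+c^T\mathbf z\mathbf e+c_0,\qquad\mathbf w(\mathbf z)=N\mathbf x+M\mathbf y+q\mathbf e^T.$$

The *lift* given by a frame and a nonempty polyhedron $X'\subseteq\mathbb R^{n\times k}$ is the problem of minimizing $F(\mathbf z)$ subject to $\mathbf x\in X'$ and $(\mathbf y,\mathbf w(\mathbf z))$ being complementary.

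In the variables $\mathbf x_j$ and $U_i\mathbf y_i$, a lift is again a QPCC. With $U=\operatorname{diag}(U_1,\dots,U_p)$, its matrices are $U(M\otimes I_k)U^T$, $U(N\otimes I_k)$ and an orthogonal conjugate of $P\otimes I_k$. Eigenvalues and singular values change only in multiplicity. The Euclidean norms of $c$ and $q$, symmetry of $M$, and (A1) and (A2) are preserved.

DEFINITION 1.3. A class of QPCCs with rational data is *polyhedrally closed* if it contains all rational lifts of its members. It is *affinely closed* if $X$ is an affine subspace (possibly $\mathbb R^n$) in every member, and the class contains all rational lifts of its members with affine $X'$.

For example, prescribe any bounds on the scales and condition numbers of $P$ and $M$ and on the spectral norm of $N$, and leave the dimensions and $X$ free. The resulting class is polyhedrally closed. Its members with affine $X$ form an affinely closed class.

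## 2. A Convexified Partial Augmented Lagrangian Method for QPCC

The partial augmented Lagrangian of [14] is

$$L(z,\lambda,r)=f(z)+\lambda^Th(z)+\tfrac r2\|h(z)\|^2.$$

Let $\Lambda$ be the closed convex set of those $\lambda$ for which $P(\lambda)$ is positive semidefinite on $S$. Define

$$\theta(\lambda)=\inf_{z\in Z}L(z,\lambda,0),\qquad d=\sup_{\lambda\in\Lambda}\theta(\lambda).$$

Clearly $d\leqslant v<+\infty$. For $r>0$, our subproblem $(Q(\lambda,r))$ is to minimize over $z\in Z$ the function

$$\begin{aligned}\hat L(z,\lambda,r)&=L(z,\lambda,r)-\frac1{2r}\operatorname{dist}^2(\lambda+rh(z),\Lambda)\\&=\max_{\mu\in\Lambda}\Big\{L(z,\mu,0)-\frac1{2r}\|\mu-\lambda\|^2\Big\}.\end{aligned}\tag{2}$$

The two expressions agree by completing the square, and the maximum is attained at the projection $\Pi_\Lambda(\lambda+rh(z))$. So $\hat L=L$ wherever the usual multiplier update keeps the Lagrangian convex.

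PROPOSITION 2.1. The problem $(Q(\lambda,r))$ is convex and has a solution. Let $z$ be a solution, $\lambda^+=\Pi_\Lambda(\lambda+rh(z))$ and $\Delta=(\lambda^+-\lambda)/r$. Then there is a positive semidefinite $\Sigma$ with range in $S$ such that

$$h_i(z)+\tfrac12\langle C_i,\Sigma\rangle=\Delta_i\quad(i=1,\dots,p),\qquad\langle P(\lambda^+),\Sigma\rangle=0.\tag{3}$$

For any such $\Sigma$,

$$\theta(\mu)\leqslant s(z,\Sigma)+\mu^T\Delta\quad\text{for all }\mu\in\Lambda,\ \text{with equality for }\mu=\lambda^+.\tag{4}$$

*Proof.* By (2), $\hat L$ is a maximum of functions that are convex on $Z$. Taking $\mu=\lambda^\circ$ shows that it is coercive, so a solution exists. The maximization in (2) has the Slater point $\lambda^\circ$, and (3) is its Karush–Kuhn–Tucker system. The first part of (3) gives

$$s(z,\Sigma)+\mu^T\Delta=L(z,\mu,0)+\tfrac12\langle P(\mu),\Sigma\rangle,\tag{5}$$

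which proves the inequality in (4). Finally, $\nabla_z\hat L(z,\lambda,r)=\nabla_zL(z,\lambda^+,0)$. Hence $z$ minimizes the convex function $L(\cdot,\lambda^+,0)$ over $Z$, and equality holds for $\mu=\lambda^+$. □

## 3. Convergence and Hardness Results

THEOREM 3.1. Assume (A1) and (A2), and fix $r>0$ and $\lambda^0\in\mathbb R^p$. Let $z^k$, $\lambda^{k+1}$ and $\Sigma^k$ be obtained from $\lambda^k$ as in Proposition 2.1. Then $\theta(\lambda^k)\to d$, the sequence $(z^k,\Sigma^k)$ is bounded, and each of its limit points is a moment pair with $s(z,\Sigma)=d$.

*Proof.* Let $\Delta^k=(\lambda^{k+1}-\lambda^k)/r$. For $k\geqslant1$, applying (4) at steps $k$ and $k-1$ gives

$$r\|\Delta^k\|^2\leqslant\theta(\lambda^{k+1})-\theta(\lambda^k)\leqslant r(\Delta^k)^T\Delta^{k-1}.$$

Thus $\theta(\lambda^k)$ increases to a limit $d'\leqslant d$, and the numbers $\|\Delta^k\|$ are nonincreasing and square summable. It follows that $\|\Delta^k\|=o(k^{-1/2})$. By the Cauchy–Schwarz inequality, $\|\lambda^{k+1}\|=O(k^{1/2})$. Therefore

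$$s(z^k,\Sigma^k)=\theta(\lambda^{k+1})-(\lambda^{k+1})^T\Delta^k\to d'.$$

Now (5) with $\mu=\lambda^\circ$ shows that $(z^k,\Sigma^k)$ is bounded. By (3), every limit point is a moment pair, and its value is $d'$. Passing to the limit in (4) gives $\theta(\mu)\leqslant d'$ for all $\mu\in\Lambda$. Hence $d'=d$. □

The hardness theorem rests on four lemmas. The first gives estimates that do not depend on the frame.

LEMMA 3.1. For every frame and every $\mathbf x$, there is a unique $\mathbf y=\mathbf y(\mathbf x)$ such that $(\mathbf y,\mathbf w(\mathbf x,\mathbf y))$ is complementary. Every complementary pair $(\mathbf y',\mathbf w')$ satisfies

$$\alpha\|\mathbf y(\mathbf x)-\mathbf y'\|\leqslant\|\mathbf w'-\mathbf w(\mathbf x,\mathbf y')\|.\tag{6}$$

The function $\Phi(\mathbf x)=F(\mathbf x,\mathbf y(\mathbf x))$ is jointly continuous in $\mathbf x$ and the $U_i$. There are $\kappa,K>0$, independent of the frame and its dimension, such that

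$$\Phi(\mathbf x)\geqslant\kappa\|\mathbf x\|^2-K.\tag{7}$$

In particular, $\phi(x)\geqslant\kappa\|x\|^2-K$.

*Proof.* The lifted matrix satisfies (A1), which gives existence and uniqueness. Let $\mathbf y=\mathbf y(\mathbf x)$ and $\mathbf w=\mathbf w(\mathbf x,\mathbf y)$. Since both pairs are complementary,

$$0\geqslant\langle\mathbf y-\mathbf y',\mathbf w-\mathbf w'\rangle\geqslant\alpha\|\mathbf y-\mathbf y'\|^2-\langle\mathbf y-\mathbf y',\mathbf w'-\mathbf w(\mathbf x,\mathbf y')\rangle.$$

This proves (6). If $U_i$ is replaced by $\tilde U_i$, then the rows $\tilde U_i^TU_i\mathbf y_i$ and $\tilde U_i^TU_i\mathbf w_i$ form a complementary pair for the new frame. So (6) implies continuity.

Finally, $\Phi(\mathbf x)=F(\mathbf z)+\sum_i\lambda_i^\circ\langle\mathbf y_i,\mathbf w_i\rangle$. The quadratic part of this expression is $\frac12\langle P(\lambda^\circ),\mathbf z\mathbf z^T\rangle$, and the norm of its linear part does not depend on the frame. Hence (A2) gives (7). □

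The next lemma realizes a moment pair as a feasible point of a lift.

LEMMA 3.2. Let $(z,\Sigma)$ be a moment pair, $D=n+p+1$, and $e$ the first coordinate vector of $\mathbb R^D$. There are a frame $(e,O_1,\dots,O_p)$ and vectors $\xi_1,\dots,\xi_n\in e^\perp$ with Gram matrix $\Sigma_{xx}$ such that the matrix $\mathbf x$ with rows $x_je+\xi_j$ satisfies $\Phi(\mathbf x)=s(z,\Sigma)$.

*Proof.* Choose $\xi_1,\dots,\xi_{n+p}\in e^\perp$ with Gram matrix $\Sigma$. Put $\mathbf z_j=z_je+\xi_j$ and $\mathbf w=\mathbf w(\mathbf z)$. Direct expansion gives

$$\begin{gathered}F(\mathbf z)=s(z,\Sigma),\qquad\langle\mathbf y_i,\mathbf w_i\rangle=h_i(z)+\tfrac12\langle C_i,\Sigma\rangle,\\ \langle e,\mathbf y_i\rangle=y_i,\qquad\langle e,\mathbf w_i\rangle=w_i(z).\end{gathered}\tag{8}$$

Thus $\mathbf y_i$ and $\mathbf w_i$ are orthogonal and have nonnegative inner products with $e$. Normalize those of the two that are nonzero, and extend them to an orthonormal basis. Choose the signs of the added vectors so that their inner products with $e$ are nonnegative. Let $O_i$ have this basis as its rows. Then $O_ie$, $O_i\mathbf y_i$ and $O_i\mathbf w_i$ are nonnegative. Hence $\mathbf y=\mathbf y(\mathbf x)$. □

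We now take tensor powers. Fix a frame $(e,O_1,\dots,O_p)$ in $\mathbb R^D$ such that every $O_ie$ has strictly positive entries. Fix also $x\in\mathbb R^n$ and $\xi_1,\dots,\xi_n\in e^\perp$. Let $\Phi_0$ be the value of $\Phi$ at the matrix with rows $x_je+\xi_j$. Let $G$ be a centered Gaussian vector whose covariance is the Gram matrix of the $\xi_j$.

For $m\geqslant1$, consider the frame

$$\mathbf e=e^{\otimes m},\qquad U_i=O_i^{\otimes m}.$$

For $l=1,\dots,m$, define the isometry $\iota_l\xi=e^{\otimes(l-1)}\otimes\xi\otimes e^{\otimes(m-l)}$. For $u\in\mathbb R^m$, put

$$\mathbf x_j(u)=x_j\mathbf e+\sum_{l=1}^mu_l\,\iota_l\xi_j,\qquad\Gamma(u)=\Phi(\mathbf x(u)).$$

The terms of $\mathbf x_j(u)$ are mutually orthogonal, so (7) gives

$$\Gamma(u)\geqslant\kappa'\|u\|^2-K,\qquad\kappa'=\kappa\sum_{j=1}^n\|\xi_j\|^2.\tag{9}$$

LEMMA 3.3. (a) If $u$ is a coordinate vector, then $\Gamma(u)=\Phi_0$.

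(b) For all $B,\varepsilon>0$ there is $\delta_0>0$, independent of $m$, such that

$$|\Gamma(u)-\mathbb E\,\phi(x+\|u\|G)|\leqslant\varepsilon\qquad\text{whenever }\|u\|\leqslant B\text{ and }\|u\|_\infty\leqslant\delta_0.$$

*Proof.* (a) The map $\iota_l$ preserves inner products and sends $e$ to $\mathbf e$. Moreover, $U_i\iota_l\xi$ is a tensor product of $O_i\xi$ with copies of the positive vector $O_ie$. So $\iota_l$, applied to each row, preserves complementarity and the value of $F$, and commutes with $\mathbf w(\cdot)$. This proves (a).

(b) Take any sequence of vectors $u$, of varying dimensions $m$, with $\|u\|\to t<\infty$ and $\|u\|_\infty\to0$. It suffices to prove that $\Gamma(u)\to\mathbb E\,\phi(x+tG)$. All limits below are along this sequence.

*Step 1: one probability space for each pair.* The squared entries of $O_ie$ form a probability measure $\pi_i$ on $\{1,\dots,D\}$. Using componentwise division, define

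$$T_i\xi=(U_i\xi)/(U_i\mathbf e).$$

This is an isometry of $\mathbb R^{D^m}$ onto $L^2(\pi_i^{\otimes m})$. It sends $\mathbf e$ to the constant $1$, and $T_i\xi\geqslant0$ if and only if $U_i\xi\geqslant0$. Applying it to the rows of $\mathbf x(u)$ gives the random vector

$$A_i(\omega)=x+\sum_{l=1}^mu_l\,\eta^i(\omega_l),\qquad\text{where }\eta^i_j=(O_i\xi_j)/(O_ie).$$

The vectors $\eta^i(\omega_l)$ are independent, identically distributed and bounded. They have mean zero and the covariance of $G$. Hence the fourth moments of $A_i$ stay bounded, and Lindeberg's theorem shows that $A_i$ converges in law to $x+tG$. Since $\phi$ is continuous and of at most quadratic growth,

$$\mathbb E\,\phi(A_1)\to\mathbb E\,\phi(x+tG).\tag{10}$$

*Step 2: comparison of the spaces.* For a function $\psi$ on $\mathbb R^n$, put $[\psi]_i=T_i^{-1}\psi(A_i)$, extending $T_i$ to complex vectors when necessary. We claim that

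$$\|[\psi]_i-[\psi]_{i'}\|\to0\tag{11}$$

for all $i,i'$ and every continuous $\psi$ of at most linear growth.

First let $\psi(x')=\exp(\mathrm i\,\vartheta^T(x'-x))$ with $\vartheta\in\mathbb R^n$. Then $[\psi]_i=\bigotimes_l\chi_i(u_l)$, where $\chi_i(\tau)$ is the unit vector

$$\chi_i(\tau)=O_i^T\big[(O_ie)\circ\exp(\mathrm i\tau\,\vartheta^T\eta^i)\big]=e+\mathrm i\tau\,\xi_\vartheta-\tfrac12\tau^2\nu_i+O(|\tau|^3).$$

Here $\circ$ is the componentwise product. The vector $\xi_\vartheta=\sum_j\vartheta_j\xi_j$ is orthogonal to $e$ and does not depend on $i$. The vector $\nu_i$ is real, and

$$\langle\nu_i,e\rangle=\mathbb E(\vartheta^T\eta^i)^2=\|\xi_\vartheta\|^2.$$

The first- and second-order terms of the Hermitian product therefore vanish, and $\langle\chi_i(\tau),\chi_{i'}(\tau)\rangle=1+O(|\tau|^3)$. Since $\sum_l|u_l|^3\leqslant\|u\|_\infty\|u\|^2\to0$, the inner product of the unit vectors $[\psi]_i$ and $[\psi]_{i'}$ tends to $1$. This proves (11) for exponentials, and hence for trigonometric polynomials.

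Now let $\psi$ be general and $H\geqslant1$. Extend the restriction of $\psi$ to $[-H,H]^n$ by reflections to a continuous periodic function $\tilde\psi$. Outside this cube, $|\psi(x')-\tilde\psi(x')|\leqslant C\|x'\|$ with $C$ independent of $H$. The fourth moment bound gives

$$\mathbb E|\psi(A_i)-\tilde\psi(A_i)|^2=O(H^{-2}),$$

uniformly in $i$ and along the sequence. The function $\tilde\psi$ is a uniform limit of trigonometric polynomials. Since each $T_i$ is an isometry, (11) follows.

*Step 3: an approximate response.* Regard $y_i$ and $w_i$ as the Lipschitz functions $x'\mapsto y_i(x')$ and $x'\mapsto w_i(x',y(x'))$. Put

$$\mathbf y_i'=[y_i]_i,\qquad\mathbf w_i'=[w_i]_i,\qquad\mathbf y_i''=[y_i]_1.$$

The pair $(\mathbf y',\mathbf w')$ is exactly complementary, because $y_i(A_i)$ and $w_i(A_i)$ are nonnegative with product zero. For every $i$, the linear operation $[\,\cdot\,]_i$ sends the $j$th coordinate function to $\mathbf x_j(u)$ and the constant $1$ to $\mathbf e$. Hence, by (11),

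$$\|\mathbf w_i'-\mathbf w_i(\mathbf x(u),\mathbf y')\|=\Big\|\sum_jM_{ij}\big([y_j]_i-[y_j]_j\big)\Big\|\to0.$$

From (6) we obtain $\|\mathbf y(\mathbf x(u))-\mathbf y'\|\to0$. From (11) we also obtain $\|\mathbf y'-\mathbf y''\|\to0$. These matrices and $\mathbf x(u)$ have bounded norms, and $F$ is Lipschitz on bounded sets with constants independent of the frame. Thus

$$\Gamma(u)-F(\mathbf x(u),\mathbf y'')\to0.$$

Since $T_1$ is an isometry, $F(\mathbf x(u),\mathbf y'')=\mathbb E\,\phi(A_1)$. Now (10) completes the proof. □

The last lemma supplies the combinatorial hardness. It is implicit in [8, 11], and we include their argument for completeness.

A *Label Cover instance* consists of a regular graph $(V,\mathcal E)$ and a map $\pi_{Ev}:\{1,\dots,m\}\to\{1,\dots,m'\}$ for each edge $E$ and each endpoint $v$ of $E$. A labeling $(l_v)_{v\in V}$ satisfies the edge $E=vv'$ if $\pi_{Ev}(l_v)=\pi_{Ev'}(l_{v'})$. We use the following theorem of [11], in the form stated in [8].

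*For all $\zeta,\gamma>0$ there are integers $m,m'$, and an integer $\tau$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a fraction $\zeta$ of them, even if:*

1. *for each $v$ and $l\ne l'$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{Ev}(l)=\pi_{Ev}(l')$;*
2. *every fiber of every $\pi_{Ev}$ has at most $\tau$ elements;*
3. *any $\beta|V|$ vertices span at least $\beta^2|\mathcal E|/2$ edges.*

LEMMA 3.4. For every $\delta\in(0,1)$ there is $m$ such that the following problem is NP-hard. Given a finite set $V$ whose cardinality is a perfect square, and a rational linear subspace $W\subseteq(\mathbb R^m)^V$, distinguish between two cases:

**(Y)** There is $u\in W$ all of whose blocks $u_v$ are coordinate vectors.

**(N)** For every $u\in W$ with $|V|^{-1}\sum_v\|u_v\|^2\leqslant1$, at most $\delta|V|$ blocks satisfy $\|u_v\|_\infty>\delta$.

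*Proof.* Take $\zeta=\delta^8/1024$, which determines $\tau$. Then choose $\gamma$ with $\gamma(32\tau^2/\delta^3)^2\leqslant\delta^2/16$. Define $W$ by the equations

$$\sum_{l\in\pi_{Ev}^{-1}(j)}u_{v,l}=\sum_{l\in\pi_{Ev'}^{-1}(j)}u_{v',l},\qquad E=vv'\in\mathcal E,\quad j=1,\dots,m'.\tag{12}$$

A labeling that satisfies all edges gives (Y).

Suppose that some $u$ violates (N). By Markov's inequality, the set $V_0$ of vertices with $\|u_v\|_\infty>\delta$ and $\|u_v\|^2\leqslant2/\delta$ has at least $\delta|V|/2$ elements. It therefore spans at least $\delta^2|\mathcal E|/8$ edges. For $v\in V_0$, let

$$I_v=\{l:|u_{v,l}|\geqslant\delta/2\},\qquad J_v=\{l:|u_{v,l}|\geqslant\delta/(4\tau)\}.$$

Then $|I_v|\leqslant8/\delta^3$ and $|J_v|\leqslant32\tau^2/\delta^3$. By property 1, at most $\delta^2|\mathcal E|/16$ edges $E$ have an endpoint $v\in V_0$ at which $\pi_{Ev}$ is not injective on $J_v$.

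Let $E=vv'$ be any other edge inside $V_0$. Choose $l$ with $|u_{v,l}|>\delta$, and put $j=\pi_{Ev}(l)$. The left side of (12) has modulus greater than $3\delta/4$. On the right side, at most one index belongs to $J_{v'}$, and the indices outside $J_{v'}$ contribute at most $\delta/4$. Hence some $l'\in I_{v'}$ has $\pi_{Ev'}(l')=j$.

Label each $v\in V_0$ independently and uniformly from $I_v$. The expected fraction of satisfied edges is at least $(\delta^2/16)(\delta^3/8)^2=\zeta$. Thus the negative Label Cover instances give (N).

Finally, repeat each block $|V|$ times. This makes the number of blocks a perfect square and preserves (Y) and (N). □

We can now prove the main result.

THEOREM 3.2. Let a QPCC with rational data satisfy (A1) and (A2). Let $(z,\Sigma)$ be any of its moment pairs, and let $s(z,\Sigma)<a<b$.

(i) If $b<\rho(z,\Sigma)$, then among the rational lifts of this problem with affine $X'$, it is NP-hard to distinguish those with optimal value at most $a$ from those with optimal value at least $b$.

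(ii) If $b<\phi(x)$, then the same holds among its rational lifts with polyhedral $X'$.

*Proof.* Take the frame and the vectors $\xi_1,\dots,\xi_n$ of Lemma 3.2. These vectors are not all zero. Otherwise the response would have rows $y_i(x)e$, giving $s(z,\Sigma)=\phi(x)\geqslant\rho(z,\Sigma)$, contrary to either hypothesis.

We first make the data rational. Rational orthogonal matrices are dense in the orthogonal group, since every orthogonal matrix is a product of reflections. A small rotation makes $O_ie$ strictly positive. The value $\Phi_0$ is continuous by Lemma 3.1. The number $\rho=\inf_{t\geqslant0}\mathbb E\,\phi(x+tG)$ is continuous in $(x,\xi_1,\dots,\xi_n)$ near the given data, because coercivity of $\phi$ confines the infimum to a fixed bounded interval. After a small perturbation we may therefore assume that

- $x$, the vectors $\xi_j\in e^\perp$ and the matrices $O_i$ are rational;
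- $O_ie>0$ for all $i$, $\kappa'>0$ and $\Phi_0<a$;
- $\rho>b$ in case (i), and $\phi(x)>b$ in case (ii).

These data are constants of the reduction.

Let $(V,W)$ be an input as in Lemma 3.4, for a number $\delta$ to be chosen below. Form the direct sum of $|V|$ copies of the $m$th tensor power frame, with the rational unit vector $|V|^{-1/2}(e^{\otimes m})_{v\in V}$. To $u\in W$ associate the first-level point

$$|V|^{-1/2}(\mathbf x(u_v))_{v\in V}.\tag{13}$$

The lifted complementarity problem splits into blocks. Each block is the problem for $\mathbf x(u_v)$, scaled by $|V|^{-1/2}$. The objective value at (13) is therefore

$$\frac1{|V|}\sum_{v\in V}\Gamma(u_v).\tag{14}$$

The map (13) is affine, rational and injective, and $D^m$ is a constant. Hence the lifts below can be written down in polynomial time.

(i) Let $X'$ be the image of $W$ under (13). In case (Y), Lemma 3.3(a) shows that the optimal value is at most $\Phi_0<a$.

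For case (N), put $\varepsilon=(\rho-b)/2$, and note that $\rho+K\geqslant0$. Choose $B_0\geqslant1$ with $\kappa'B_0^2\geqslant b+K$, and $\beta\in(0,1)$ with $2\beta(\rho+K)\leqslant\varepsilon$. Let $\delta_0$ be given by Lemma 3.3(b) for $B=B_0/\sqrt\beta$ and $\varepsilon$. Take $\delta=\min\{\beta,\delta_0/B_0\}$.

Let $u\in W$. If the average of $\|u_v\|^2$ exceeds $B_0^2$, then (14) is at least $b$ by (9). Otherwise at most $\beta|V|$ blocks have $\|u_v\|>B$. Applying (N) to $u/B_0$ shows that at most $\beta|V|$ blocks have $\|u_v\|_\infty>\delta_0$. Each remaining block has $\Gamma(u_v)\geqslant\rho-\varepsilon$, and every block has $\Gamma(u_v)\geqslant-K$. Thus (14) is at least

$$\rho-\varepsilon-2\beta(\rho+K)\geqslant b.$$

(ii) Let $X'$ be the image of the polytope

$$\Big\{u\in W:\ u\geqslant0,\ \sum_lu_{v,l}\leqslant1\text{ for all }v\Big\},$$

which contains $0$. Case (Y) is unchanged. On this polytope, $\|u_v\|^2\leqslant\|u_v\|_\infty\leqslant1$.

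Put $\varepsilon=(\phi(x)-b)/3$. By Lemma 3.3(b) and continuity at $t=0$, we can choose $\delta$ so small that $\delta(\phi(x)+K)\leqslant\varepsilon$ and that $\|u_v\|_\infty\leqslant\delta$ implies $\Gamma(u_v)\geqslant\phi(x)-2\varepsilon$. In case (N), all but $\delta|V|$ blocks satisfy this condition. So (14) is at least $\phi(x)-3\varepsilon=b$. □

*Remark 3.1.* Multiplying the functions $w_i$ by positive constants changes neither the moment pairs nor the feasible sets of the lifts. Theorem 3.2 therefore remains true if (A1) holds only after a positive scaling of the rows of $M$. This includes triangular matrices with positive diagonal, which describe feedforward networks of rectified linear units.

## 4. Performance of the Method

The complete procedure is the following.

ALGORITHM.

*Step 1.* Choose $r>0$ and $\lambda^0\in\mathbb R^p$.

*Step 2.* For $k=0,1,\dots$, solve $(Q(\lambda^k,r))$ to obtain $z^k$. Set $\lambda^{k+1}=\Pi_\Lambda(\lambda^k+rh(z^k))$, and record a matrix $\Sigma^k$ satisfying (3).

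*Step 3.* Take a limit point $(z,\Sigma)$ of $(z^k,\Sigma^k)$.

*Step 4.* If $X$ is affine, draw a centered Gaussian vector $G$ with covariance $\Sigma_{xx}$, and let $\hat x$ minimize $\phi$ on the ray $\{x+tG:t\geqslant0\}$. Otherwise set $\hat x=x$. Return $\hat z=(\hat x,y(\hat x))$ and the lower bound $d=s(z,\Sigma)$.

The point $\hat z$ is feasible, since the range of $\Sigma$ lies in $S$. We always have $f(\hat z)\leqslant\phi(x)$. For affine $X$ we also have $\mathbb Ef(\hat z)\leqslant\rho(z,\Sigma)$.

We describe a guarantee by a continuous nondecreasing function $\Psi$ with $\Psi(t)\geqslant t$. An additive error $\varepsilon$ corresponds to $\Psi(t)=t+\varepsilon$. A ratio $R\geqslant1$, for problems with nonnegative optimal value, corresponds to $\Psi(t)=\max\{t,Rt\}$.

THEOREM 4.1. Assume P ≠ NP. Let $\mathcal C$ be an affinely closed or polyhedrally closed class of problems satisfying (A1) and (A2). Suppose that some polynomial-time algorithm does one of the following on all of $\mathcal C$:

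(a) it returns a feasible point with value at most $\Psi(v)$;

(b) it returns a number $\underline v$ with $\underline v\leqslant v\leqslant\Psi(\underline v)$.

Then every moment pair of every problem in $\mathcal C$ satisfies

$$\begin{aligned}\rho(z,\Sigma)&\leqslant\Psi(s(z,\Sigma))&&\text{if }\mathcal C\text{ is affinely closed},\\ \phi(x)&\leqslant\Psi(s(z,\Sigma))&&\text{if }\mathcal C\text{ is polyhedrally closed}.\end{aligned}\tag{15}$$

In particular, on every problem in $\mathcal C$ the output of the Algorithm satisfies

$$d\leqslant v\leqslant\mathbb Ef(\hat z)\leqslant\Psi(d)\leqslant\Psi(v).$$

If NP ≠ RP, the same conclusions follow when the algorithm in (a) is randomized, always returns a feasible point, and meets its bound in expectation.

*Proof.* Suppose that (15) fails. By continuity of $\Psi$, there are rationals $a,b$ such that $s(z,\Sigma)<a\leqslant\Psi(a)<b$ and $b$ is less than the left side of (15). The lifts in Theorem 3.2 belong to $\mathcal C$.

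On a lift with optimal value at most $a$, an algorithm of type (a) returns a value below $b$, and one of type (b) returns $\underline v\leqslant a$. Neither can happen on a lift with optimal value at least $b$. Hence P = NP, a contradiction.

For a randomized algorithm, all feasible values are at least $-K$ by (7). On a lift of the first kind, Markov's inequality shows that the returned value is below $b$ with probability at least $(b-\Psi(a))/(b+K)$, a positive constant. On a lift of the second kind it never is. Hence NP = RP.

The assertion about the Algorithm follows from (15) and Theorem 3.1. □

Thus, on a closed class and unless P = NP, the worst-case quality of the bound $d$ cannot be improved by any polynomial-time use of cutting planes, higher-order relaxations or branching.

Theorem 4.1 reduces the search for the best guarantee to an inequality for Gaussian integrals. We carry this out for the class $\mathcal C_1$ of rational problems with

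$$M=I,\qquad\|N\|_2\leqslant1,\qquad f(z)=\tfrac12\|x\|^2+c_x^Tx+c_y^Ty,\qquad\|c_y\|\leqslant1,$$

where $c_x$, $q$, $X$ and the dimensions are arbitrary. Assumption (A2) holds with $\lambda^\circ=(1,\dots,1)$. The class is polyhedrally closed, and its members with affine $X$ form an affinely closed class.

THEOREM 4.2. On $\mathcal C_1$, the Algorithm satisfies

$$\mathbb Ef(\hat z)\leqslant d+\frac1{32-4\pi}\quad\text{if }X\text{ is affine},\qquad f(\hat z)\leqslant d+\frac18\quad\text{in general}.$$

Unless P = NP, no polynomial-time algorithm approximates $v$ within a smaller additive constant in either case.

*Proof.* Let $(z,\Sigma)$ be a moment pair. Put $\Theta=\operatorname{tr}\Sigma_{xx}$ and $\sigma_i^2=(N\Sigma_{xx}N^T)_{ii}$, so that $\sum_i\sigma_i^2\leqslant\Theta$. Let

$$\nu_i=y_i-w_i(z)=-(Nx+q)_i,\qquad\beta_i=y_i+w_i(z).$$

The orthogonal vectors in (8) satisfy $\|\mathbf y_i+\mathbf w_i\|^2=\|\mathbf y_i-\mathbf w_i\|^2=\nu_i^2+\sigma_i^2$. Consequently,

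$$|\nu_i|\leqslant\beta_i\leqslant\sqrt{\nu_i^2+\sigma_i^2}.\tag{16}$$

Since $M=I$, we have $y_i(x')=\max\{0,-(Nx'+q)_i\}$. With $g$ a standard normal variable, it follows that

$$\mathbb E\,y_i(x+tG)-y_i=\tfrac12\big(\mathbb E|\nu_i+t\sigma_ig|-\beta_i\big).\tag{17}$$

For $t=0$, (16) bounds the modulus of (17) by $\sigma_i/2$. Hence

$$\phi(x)-s(z,\Sigma)\leqslant-\tfrac12\Theta+\tfrac12\sqrt\Theta\leqslant\tfrac18.$$

Now take $t=\sqrt{\pi/8}$, so that $\mathbb E|tg|=1/2$. We claim that, for all $\nu\in\mathbb R$ and $\sigma\geqslant0$,

$$\sqrt{\nu^2+\sigma^2}-\frac\sigma2\leqslant\mathbb E|\nu+t\sigma g|\leqslant|\nu|+\frac\sigma2.\tag{18}$$

The right inequality is the triangle inequality. For the left one, we may assume $\sigma=1$ and $\nu\geqslant0$. Equality holds at $\nu=0$, and the derivatives of the two sides are $\nu/\sqrt{1+\nu^2}$ and $\Pr(|g|\leqslant\nu/t)$. Comparing the Gaussian measure of a square with that of its inscribed disc gives

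$$\Pr(|g|\leqslant\nu/t)^2\geqslant1-\exp(-4\nu^2/\pi)\geqslant1-\exp(-\nu^2)\geqslant\frac{\nu^2}{1+\nu^2}.$$

This proves (18). By (16) and (18), the modulus of (17) is at most $\sigma_i/4$. Therefore

$$\mathbb E\,\phi(x+tG)-s(z,\Sigma)\leqslant-\frac12\Big(1-\frac\pi8\Big)\Theta+\frac14\sqrt\Theta\leqslant\frac1{32-4\pi}.$$

Both upper bounds follow.

For the converse, take $n=p=2$, $X=\mathbb R^2$, $N=-I$, $q=0$ and

$$f(z)=\tfrac12\|x\|^2+b_1\big(y_1-\tfrac12x_1\big)-b_2\big(y_2-\tfrac12x_2\big).$$

Here $0\leqslant b_1\leqslant b_2$ are rational and $b_1^2+b_2^2=1$. The possible values of $\omega=b_2^2-b_1^2$ are dense in $[0,1]$ and include $1$. We have

$$\phi(x)=\tfrac12\big(\|x\|^2+b_1|x_1|-b_2|x_2|\big).$$

Put $\sigma_i=b_i(1+\omega)/4$. With orthonormal vectors $e,e',e''$, let

$$\mathbf x_1=\mathbf y_1=\sigma_1e',\qquad\mathbf x_2=\sigma_2e'',\qquad\mathbf y_2=\tfrac12\sigma_2(e+e'').$$

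Then $\mathbf w_1=0$ and $\mathbf w_2=\frac12\sigma_2(e-e'')$. By (8), $z=\mathbf ze$ and $\Sigma=\mathbf z\mathbf z^T-zz^T$ form a moment pair. It has $x=0$, and a direct calculation gives

$$s(z,\Sigma)=-\frac{(1+\omega)^2}{32},\qquad\rho(z,\Sigma)=-\frac{\omega^2}{4\pi},\qquad\phi(x)=0.$$

As $\omega\to\pi/(8-\pi)$, the difference $\rho-s$ tends to $1/(32-4\pi)$. For $\omega=1$, we have $\phi(x)-s=1/8$. A smaller additive constant would therefore contradict (15). □

For $\omega=1$, the last example gives $\rho/s=2/\pi$. This agrees with the known threshold for maximizing a positive semidefinite form over the cube [8, 18].

*Remark 4.1.* Individual multipliers are needed for the constant $1/(32-4\pi)\approx0.051$. In $\mathcal C_1$, take $X=\mathbb R$, $N=(0,-1)^T$, $q=0$ and $f=\frac12x^2-y_1$, so that $v=0$. With one common parameter $\lambda$, as in the penalty function of [13], the Lagrangian is

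$$\tfrac12x^2-y_1+\lambda(y_1^2+y_2^2-xy_2).$$

It is convex only for $0\leqslant\lambda\leqslant2$. Its value at $(x,y_1,y_2)=(0,1/4,0)\in Z$ is then at most $-1/8$. So every convex bound of this form leaves a gap of at least $1/8$.

*Remark 4.2.* The guarantees are stable under inexact computation. Suppose that $(z,\Sigma)$ satisfies Definition 1.1 except that (1) holds only up to an error $\eta$, as it does for the iterates of Step 2. Form the vectors in (8). If one of $\mathbf y_i,\mathbf w_i$ has norm at most $\sqrt\eta$, replace it by zero. Otherwise, project the one that makes the smaller angle with $e$ onto the orthogonal complement of the other. In either case the change is at most $\sqrt\eta$, the two vectors become orthogonal, and their inner products with $e$ remain nonnegative.

Construct $O_i$ from the new vectors as in Lemma 3.2. By (6), the exact response $\mathbf y(\mathbf x)$ is within $O(\sqrt\eta)$ of $\mathbf y$. It defines a moment pair with the same $x$ and $\Sigma_{xx}$. Hence (15) holds with $s(z,\Sigma)+O(\sqrt\eta)$ in place of $s(z,\Sigma)$, uniformly on bounded sets as $\eta\to0$. In particular, Steps 2 and 3 may be replaced by any method that solves the semidefinite relaxation approximately. By (7), the search in Step 4 can be confined to a bounded segment, on which $\phi$ is Lipschitz. So $O(1/\varepsilon)$ evaluations of $y(\cdot)$ give accuracy $\varepsilon$. The constants in these estimates depend on the data. In Theorem 4.2 no search is needed, since $t=\sqrt{\pi/8}$ suffices.

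We close with the limits of these results. They are worst-case statements for classes of unbounded dimension, and they do not predict the outcome of particular experiments such as those in [14]. Lifts need not preserve sparsity, sign patterns or the number of first-level variables, so better guarantees may be available for classes defined by such properties. Second-level matrices that are only positive semidefinite, and additional constraints that couple $x$ with $y$, are not covered.
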